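# Instance-Optimal Learning and Pricing for Nonlinear Demand Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** An electric utility buys demand reductions in $d$ coupled markets, such as the peak hours of a day, and values the revenue from each at a fixed quantile. Demand is an unknown nonlinear function of all $d$ prices, drawn from a Gaussian process with a Matérn, squared-exponential or polynomial kernel. The shock distribution is unknown, and wholesale prices follow an arbitrary path. We construct one online policy that is nearly optimal demand function by demand function. Take any competing policy, even one that is told the shock distribution and all future wholesale prices. Under a smoothness condition on the shock density, our $T$-day regret is at most $\delta^{-2}\,\mathrm{polylog}(T)$ times the competitor's. This holds for every demand function with strongly unimodal revenue, outside a set of prior probability $\delta+1/T$. Up to logarithms, the best attainable regret is the value of an explicit deterministic design problem, whose order we determine when wholesale prices are driven by $k\le d$ factors.

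## I. Introduction

A utility that pays customers to curtail consumption learns how they respond only at the prices it offers. Experimenting with those prices costs revenue. Some experimentation is free, however, because the best offer moves with the wholesale price of electricity.

Khezeli and Bitar [1] studied this effect for a single price, affine demand and a quantile objective. They obtained regret $O(\sqrt T\log T)$ in general, and $O(\log^2T)$ when consecutive wholesale prices always differ by at least a fixed amount. They asked how the degree of wholesale variation affects performance, and left nonlinear demand open. Behind both questions is a more basic one. For the demand function and wholesale prices that a utility actually faces, how much must it lose to learning, and can it lose that little without knowing either in advance?

*Contribution and Related Work:* We answer this question up to logarithmic factors, for any fixed number of coupled prices and the standard Gaussian process models of demand. To each demand function and wholesale path we attach a number $V_T$. One online policy has regret at most $V_T$ up to logarithms (Theorem 1). No policy does substantially better, except on demand functions of small prior probability (Theorem 2). We then evaluate $V_T$ for demand of smoothness $\beta$ (Theorem 3). If wholesale prices have $k<d$ degrees of freedom, the optimal regret exponent is $(2\beta+k-2)/(4\beta+k-4)$, which *increases* with $k$. At $k=d$ it becomes $(d+2)/(2\beta+d)$.

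Affine models are treated in [1]–[3]. The closest nonlinear results concern semiparametric pricing, where a scalar index plays the role of the wholesale price. Chai et al. [4] obtain the minimax rate $T^{3/(2\beta+1)}$ for a known i.i.d. index with a density. Fan et al. [5] obtain $T^{(2\beta-1)/(4\beta-3)}$ for the worst index sequence. Both exponents appear in Theorem 3 when $d=1$. Their upper bounds are uniform over a smoothness class, whereas ours compare policies on individual demand functions and allow a small exceptional set.

For Gaussian process bandits, general upper bounds are given in [6], [7], and Scarlett [8] gives nearly matching bounds in one dimension without contexts. Free exploration and instance optimality have been studied in parametric models [9]–[11]. We know of no earlier function-by-function optimality theorem for nonparametric pricing along arbitrary cost paths.

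*Organization:* Section II states the model, Section III the estimators, and Section IV the policy. Section V contains the main theorems, and Section VI applies them to factor models of wholesale prices. Proofs are in the Appendix.

## II. Model

### A. Responsive Demand Model

On day $t=1,\dots,T$ the utility posts a price vector $p_t\in\mathcal P:=[0,1]^d$ and observes the demand reductions
$$D_t=\lambda(p_t)+\varepsilon_t\in\mathbb R^d .$$
Fix a risk level $\alpha\in(0,1)$, and let $\theta_i$ be the $\alpha$-quantile of $\varepsilon_{t,i}$.

**Assumption 1.** The shocks are i.i.d., independent of $\lambda$, and have mean zero. The norm $|\varepsilon_t|$ has a finite exponential moment. Each $\varepsilon_{t,i}$ has a density bounded away from zero near $\theta_i$.

This includes the shocks of [1] and allows dependence across markets. The next assumption is used only for the lower bound.

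**Assumption 2.** The shock has a positive density $\varphi$, and $\log\varphi(z)+L|z|^2/2$ is convex for some $L<\infty$.

Examples are nondegenerate Gaussian shocks, independent logistic shocks, and any shock with an independent nondegenerate Gaussian component, such as metering error.

The demand function is drawn from a known prior $\Pi$. Under $\Pi$ we have $\lambda_i=\bar\lambda_i+f_i$, where $\bar\lambda$ is affine and $f_1,\dots,f_d$ are independent centered Gaussian processes. Their common kernel $K$ is of one of two types.

* *Matérn type:* $K$ is stationary, with spectral density comparable to $(1+|\zeta|^2)^{-\beta-d/2}$ for some $\beta>2$.
* *Analytic type:* $K(p,q)$ is a positive multiple of $\exp(-|p-q|^2/l^2)$, or of $(1+p\cdot q)^n$ with $n\ge1$. The case $n=1$ is affine demand.

Let $H$ be the reproducing kernel Hilbert space of $K$, with norm $\|\cdot\|$. In the Matérn case, $H$ is the Sobolev space $H^{\beta+d/2}(\mathbb R^d)$, and sample paths have every Hölder smoothness below $\beta$ [12]. In both cases $H$ embeds continuously in $C^2(\mathcal P)$.

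### B. Utility Model and Pricing Policies

Let $c_t\in\mathcal C:=[\underline c,\overline c]^d$, with $1<\underline c<\overline c$, be the wholesale prices net of the retail rate. The path $c_1,\dots,c_T$ is arbitrary and fixed. A random path independent of demand is covered by conditioning on it.

As in [1], each revenue $(c_{t,i}-p_i)D_{t,i}$ is valued at its $\alpha$-quantile, and these values are added:
$$r_t(p):=\sum_{i=1}^d(c_{t,i}-p_i)\big(\lambda_i(p)+\theta_i\big).$$

**Definition 1 (Regular Demand).** Fix $m,B>0$. The set $\mathcal W$ consists of those $\lambda$ with $\|\lambda\|_{C^2(\mathcal P)}\le B$ for which every $r_t$ has a stationary point $x_t\in\mathcal P$ satisfying
$$(x_t-p)\cdot\nabla r_t(p)\ge m|p-x_t|^2\qquad\text{for all }p\in\mathcal P .$$

We call $x_t$ the *oracle price*. The inequality holds, for instance, when $r_t$ is $m$-strongly concave with an interior maximizer.

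An *online policy* knows $T$, $\alpha$ and $\Pi$. It chooses $p_t$, possibly at random, from $c_1,\dots,c_t$ and past prices and demands. An *informed policy* also knows the entire wholesale path, the shock distribution, $m$ and $B$.

### C. Performance Metric

The regret of a policy $\pi$ at the demand function $\lambda$ is
$$\Delta^\pi(T;\lambda):=\mathbb E^\pi\Big[\sum_{t=1}^T\big(r_t(x_t)-r_t(p_t)\big)\,\Big|\,\lambda\Big].$$

Throughout, $T\ge3$ and $\ell:=\log T$. Constants may depend on $d,\Pi,\mathcal C,\alpha,m,B$ and the shock distribution. They never depend on $T$, the wholesale path or the competing policy. We write $a\lesssim b$ for $a\le Cb$, $a\asymp b$ for two-sided bounds, and $a\lesssim_{\log}b$ for $a\le C\ell^Cb$. For $\lambda\in\mathcal W$, integration along segments gives
$$r_t(x_t)-r_t(p)\asymp|p-x_t|^2\asymp|\nabla r_t(p)|^2. \tag{1}$$

## III. Demand Model Learning

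### A. Measures of Uncertainty

For a finite list $Z$ of prices, put $\|v\|_Z^2:=\|v\|^2+\sum_{z\in Z}v(z)^2$, and define
$$\tau(p\mid Z):=\max_{\|v\|_Z\le1}|v(p)|,\qquad
\sigma_{t,i}(p\mid Z):=\max_{\|v\|_Z\le1}\big|\nabla_p[(c_{t,i}-p_i)v(p)]\big| .$$
Let $\sigma_t:=\max_i\sigma_{t,i}$. Up to constants, $\tau$ and $\sigma_t$ are the posterior standard deviations of demand and of marginal revenue in Gaussian process regression with unit noise. They do not depend on observed demands.

The embedding of $H$ in $C^2(\mathcal P)$ makes $\sigma_{t,i}(\cdot\mid Z)$ Lipschitz, uniformly in $Z$. Moreover,
$$(1+|Z|)^{-1/2}\lesssim\sigma_{t,i}(p\mid Z)\lesssim1. \tag{2}$$
For the lower bound, use a function of bounded norm that vanishes at $p$ and has a unit gradient there.

### B. Demand Function Estimation

Each observation is reduced to one random bit, whose likelihood is essentially the same for all shock distributions. Let $M:=\ell^3$. On day $t$, choose a market $i_t$ uniformly at random. Clip $D_{t,i_t}$ to $[-M,M]$, and draw $Y_t\in\{-1,1\}$ with mean equal to the clipped value divided by $M$.

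Let $Z_{t,i}:=(p_s:s<t,\ i_s=i)$. Let $\Pi_{t,i}$ be the prior of $\lambda_i$ reweighted by
$$\prod_{s<t,\ i_s=i}\Big(1+\frac{Y_s\lambda_i(p_s)}{M}\Big)\mathbf 1\{|\lambda_i(p_s)|\le M/2\}, \tag{3}$$
and let $\widehat\lambda_{t,i}$ be its mean. This is well defined once $M>2\|\bar\lambda\|_\infty$. For smaller $T$, any policy may be used.

### C. Quantile Estimation

As in [1], quantiles are estimated from residuals. Here only residuals known to be accurate are used.

For market $i$, call level $j\ge0$ *complete* once there have been $4^j$ days $s$ with $i_s=i$ and $\tau(p_s\mid Z_{s,i})\le2^{-j}$. At that moment, compute the empirical $\alpha$-quantile of their residuals $D_{s,i}-\widehat\lambda_{s,i}(p_s)$. Clip it to $[-M,M]$ and round it to a multiple of $1/T$. Let $\widehat\theta_{t,i}$ be the estimate from the highest level completed before day $t$, or zero if there is none.

Define
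$$\widehat r_t(p):=\sum_i(c_{t,i}-p_i)\big(\widehat\lambda_{t,i}(p)+\widehat\theta_{t,i}\big),\qquad
\widehat\sigma_t(p):=\max_i\sigma_{t,i}(p\mid Z_{t,i}).$$
Let $\mathcal G:=\{0,1/T,\dots,1\}^d$ and $\Lambda:=\ell^{d+6}$.

**Lemma 1 (Marginal Revenue Estimation).** For all sufficiently large $T$, the probability that $\lambda\in\mathcal W$ and the following statement fails is at most $2T^{-3}$:
$$|\nabla\widehat r_t(p)-\nabla r_t(p)|\le\Lambda\widehat\sigma_t(p)\qquad\text{for all }t\le T,\ p\in\mathcal G. \tag{4}$$
Here $\lambda\sim\Pi$, and prices follow the policy of Section IV.

## IV. Design of the Pricing Policy

### A. Myopic Price

By (1), a good price is one at which marginal revenue is small. The policy selects the grid price at which this is best certified:
$$\widehat p_t\in\arg\min_{p\in\mathcal G}\big\{|\nabla\widehat r_t(p)|+\Lambda\widehat\sigma_t(p)\big\}.$$
Ties are broken in a fixed order. Let $\omega_t$ be the smaller of $1$ and the minimum value.

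### B. Heavy-Tailed Perturbation

Let $\xi_1,\xi_2,\dots$ be independent vectors with density proportional to $(1+|\xi|^2)^{-(d+2)/2}$. The policy $\pi^\star$ posts
$$p_t:=\operatorname{Proj}_{\mathcal P}(\widehat p_t+\omega_t\xi_t). \tag{5}$$

**Remark 1 (On the Perturbation Law).** A jump of length about $h\ge\omega_t$ has probability about $\omega_t^2/h^2$ and costs about $h^2$. The policy therefore spends about $\omega_t^2$ on experiments at every dyadic scale, and need not know which scale is useful. Related ideas are inverse-gap weighting [13] and the rule in online facility location of buying with probability proportional to the current cost [14].

## V. Matching Bounds on Regret

For $\lambda\in\mathcal W$, with oracle prices $x_1,\dots,x_T$, define
$$V_T(\lambda):=\inf_{z_1,\dots,z_T\in\mathcal P}\ \sum_{t=1}^T\Big(|z_t-x_t|^2+\sigma_t(x_t\mid z_1,\dots,z_{t-1})^2\Big). \tag{6}$$
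This is the problem of a planner who is given all oracle prices. The planner pays for departing from them and for the uncertainty that remains on each day. The choice $z_t=x_t$ uses only the free exploration supplied by the wholesale market. By (2), $V_T\gtrsim1$.

**Theorem 1 (Upper Bound).** Under Assumption 1, there is a constant $C$ such that, for every $T$ and every wholesale path,
$$\Pi\Big\{\lambda\in\mathcal W:\ \Delta^{\pi^\star}(T;\lambda)>C\ell^C\,V_T(\lambda)\Big\}\le\frac1T .$$

**Theorem 2 (Lower Bound).** Under Assumptions 1 and 2, there is a constant $C$ such that, for every $T$, every wholesale path, every informed policy $\pi$ and every $\delta\in(0,1)$,
$$\Pi\Big\{\lambda\in\mathcal W:\ \Delta^{\pi}(T;\lambda)<\frac{\delta^2}{C\ell^2}\,V_T(\lambda)\Big\}\le\delta .$$

Together they give the main result.

**Corollary 1 (Instance Optimality).** Under Assumptions 1 and 2, for every wholesale path, informed policy $\pi$ and $\delta\in(0,1)$,
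$$\Delta^{\pi^\star}(T;\lambda)\le C\delta^{-2}(\log T)^C\,\Delta^{\pi}(T;\lambda)$$
for all $\lambda\in\mathcal W$ outside a set of prior probability at most $\delta+1/T$.

An exceptional set is unavoidable, since a competitor that guesses $\lambda$ correctly has zero regret. With $\delta=1/\log T$, its probability tends to zero while the ratio remains polylogarithmic. In particular, perfect wholesale forecasts and knowledge of the shock distribution are together worth at most a polylogarithmic factor in regret.

The main difficulty is in Theorem 1, because the planner can prepare for wholesale prices that the online policy has not yet seen. The proof assigns to each day a localized function $w_t$ that accounts for the policy's uncertainty on that day. The heavy tails in (5) force
$$\sup_{y\in\mathcal P}\ \sum_{t=1}^T\omega_t^2|\nabla w_t(y)|^2\lesssim_{\log}1 .$$
This bounds the total future benefit of any experiment by a polylogarithmic multiple of its cost. It plays the role of dual feasibility in the analysis of online algorithms [15].

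## VI. Case Study: Factor Models of Wholesale Prices

Take a Matérn prior with mean $\bar\lambda(p)=Ap+b$, where $A+A^\top$ is positive definite. Suppose that the oracle price under $\bar\lambda$ is interior for every $c\in\mathcal C$. For suitable $m$ and $B$, a sufficiently small $C^2$ ball $\mathcal N$ around $\bar\lambda$ lies in $\mathcal W$ for every path. The ball has positive prior probability, which approaches one as the amplitude of $K$ decreases. Put
$$\gamma_k:=\frac{2\beta+k-2}{4\beta+k-4}.$$

**Theorem 3 (Regret Exponents).** Draw $\lambda$ from $\Pi$ conditioned on $\mathcal N$. All limits below are in probability.

1. If the $c_t$ are i.i.d. uniform on a fixed $k$-dimensional cube in $\mathcal C$ with $0\le k<d$, then $\log V_T/\log T\to\gamma_k$.
2. If the cube has dimension $d$, the limit is $(d+2)/(2\beta+d)$.
3. If $c_t$ alternates between two fixed vectors, the limit is $1/2$.
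4. Every path has $V_T\lesssim_{\log}T^{\gamma_d}$. For each $T$, some path has $V_T\gtrsim T^{\gamma_d}$ throughout $\mathcal N$.

Under Assumptions 1 and 2, these are the regret exponents of $\pi^\star$, and no informed policy improves on them.

Variation in fewer than $d$ directions is harmful. It enlarges the set of prices at which marginal revenue must be learned, while leaving a direction that only paid experiments reveal well enough. Each further factor raises the exponent, until the last one, which lowers it exactly when $\beta>5/2$. For $d=3$ and $\beta=5$, the exponents for $k=0,1,2,3$ are $1/2$, $9/17$, $5/9$ and $5/13$.

Part 3 shows that the persistent-variation condition of [1], which gives $O(\log^2T)$ regret for affine demand, does not lower the exponent $1/2$ in this model.

## VII. Conclusion

One online policy attains the best possible regret, up to logarithms, along every wholesale path and for most regular demand functions. The design problem (6) measures how much exploration the wholesale market supplies and how much must be bought.

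The result has limits. It assumes a correctly specified prior, a fixed dimension and strongly unimodal revenue, and its logarithmic factors are not optimized. The lower bound excludes shock densities with jumps, including those of [1], for which we claim only the upper bound. We have not proved a version that holds uniformly over a Hölder ball.

## Appendix

Write $Q(x,h):=x+[-h,h]^d$. A *dyadic* number is one of $1,\frac12,\frac14,\dots$. Fix a smooth $\chi$ with compact support in $(-1,1)^d$, with $0\le\chi\le1$ and $\chi=1$ near the origin. In proving upper bounds we may assume that $T$ exceeds any given constant, because regret is $O(T)$ and $V_T\gtrsim1$.

In the Matérn case put $\nu:=\beta+d/2$. The map $W\mapsto h^\beta W((\cdot-x)/h)$ preserves the seminorm $\big(\int|\zeta|^{2\nu}|\widehat W|^2\big)^{1/2}$. For $h\le1$ it does not increase the $L^2$ norm. Hence
$$\|h^\beta W((\cdot-x)/h)\|\lesssim\|W\|_{H^\nu}\qquad(h\le1). \tag{7}$$
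Let $\psi_{x,h}$ be the function obtained in this way from $W(z)=z_1\chi(z)$. It has bounded norm, is supported in $Q(x,h)$, and vanishes at $x$. It satisfies $|\psi_{x,h}|+h|\nabla\psi_{x,h}|\lesssim h^\beta$ and $|\nabla\psi_{x,h}(x)|=h^{\beta-1}$.

### A. Two Auxiliary Lemmas

**Lemma 2 (Localization).** Let $\|v\|\le1$ and $x\in\mathcal P$.

(a) In the Matérn case, for each $h\le1$ there is a polynomial $P$ of degree below $\lceil\nu\rceil$ with $|v-P|+h|\nabla(v-P)|\lesssim h^\beta$ on $Q(x,h)$. In the analytic case, there is a polynomial $P$ of degree $O(\ell)$ with $\|v-P\|_{C^1(\mathcal P)}\le T^{-2}$.

(b) Suppose $|v(x)|+|\nabla v(x)|\ge1/T$. There are a dyadic $h$, a number $0<a\lesssim h^2$, and a function $w\in H$ such that $w=v$ near $x$, $\|w\|\lesssim1$, and
$$|w|\le|v|\mathbf 1_{Q(x,h)}\ \text{ on }\mathcal P,\qquad |w|+h|\nabla w|\lesssim_{\log}a\ \text{ on }\mathcal P,\qquad\int_{Q(x,h)\cap\mathcal P}v^2\gtrsim a^2h^d .$$
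The pair $(h,\lfloor\log_2a\rfloor)$ lies in a fixed set of size $O(\ell)$.

*Proof in the Matérn case.* Put $U(z):=h^{-\beta}v(x+hz)$, so that $\int|\zeta|^{2\nu}|\widehat U|^2\lesssim1$. Split $U$ at frequency $|\zeta|=1$. The high-frequency part is bounded in $H^\nu$, and hence in $C^1$. By Cauchy–Schwarz, the derivatives of order $n:=\lceil\nu\rceil$ of the low-frequency part are bounded. That part therefore differs from its Taylor polynomial $P_0$ of degree $n-1$ at the origin by a function bounded in $C^n([-1,1]^d)$. Thus
$$\|U-P_0\|_{C^1([-1,1]^d)}+\|\chi(U-P_0)\|_{H^\nu}\lesssim1. \tag{8}$$
Rescaling proves (a).

For (b), let $I(\rho):=\rho^{-d}\int_{Q(x,\rho)\cap\mathcal P}v^2$. For $\rho\le1$, the domain of integration contains a cube of side $\rho$. Since $(v(x),\nabla v(x))\ne0$ and $\beta>1$, we have $I(\rho)>\rho^{2\beta}$ for all small $\rho$.

Let $h$ be the smallest dyadic number with $I(h)\le h^{2\beta}$, or $h=1$ if there is none. In either case $I(h)\lesssim h^{2\beta}$. Also $I(h)\ge2^{-d}I(h/2)\gtrsim h^{2\beta}$. Set $a:=h^\beta$ and $w:=\chi((\cdot-x)/h)\,v$.

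For this $h$, the function $U$ is bounded in $L^2$ on a unit subcube of $[-1,1]^d$. By (8), so is $P_0$, which therefore has bounded coefficients. Hence $\|\chi U\|_{H^\nu}\lesssim1$. The bounds on $w$ follow from (7) and the Sobolev embedding. Finally, $1/T\le|w(x)|+|\nabla w(x)|\lesssim h^{\beta-1}$, so $h$ has $O(\ell)$ possible values.

*Proof in the analytic case.* Functions in the unit ball of $H$ are entire and uniformly bounded on the complex polydisc of radius $2$. Their Taylor coefficients of order $j$ are thus $O(2^{-j})$, which gives (a).

A polynomial of degree $n$ satisfies $\|P\|_{C^1(\mathcal P)}\lesssim(n+1)^C\|P\|_{L^2(\mathcal P)}$, as one sees by expanding in Legendre polynomials. Hence $\|v\|_{C^1(\mathcal P)}\lesssim_{\log}\|v\|_{L^2(\mathcal P)}+T^{-2}$. The left side is $\gtrsim1/T$, so the last term can be dropped for large $T$. Take $h=1$, $w=v$ and $a=\|v\|_{L^2(\mathcal P)}$. ∎

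**Lemma 3 (Realized Information).** Let $y_1,\dots,y_T$ be an adapted sequence, each term of which is either a point of $\mathcal P$ or absent. Let $\mu_s$ be the conditional sub-probability law of $y_s$ on $\mathcal P$ given the past. Let $Z_t$ list the points before time $t$. With probability at least $1-T^{-4}$,
$$\sum_{s<t}\int v^2\,d\mu_s\lesssim\ell\,\|v\|_{Z_t}^2\qquad\text{for all }t\le T,\ v\in H .$$

*Proof.* Rounding a point to $\mathcal G$ changes the value of $v$ by $O(\|v\|/T)$, so we may assume that all points lie in $\mathcal G$. By orthogonal projection, we may also assume that $v$ lies in the span of $\{K(\cdot,p):p\in\mathcal G\}$. This space has dimension $N\le(T+1)^d$.

Define operators on it by $\langle v,X_sv\rangle:=v(y_s)^2/\max_{p\in\mathcal P}K(p,p)$, with $X_s:=0$ if $y_s$ is absent. Then $0\preceq X_s\preceq I$. Write $\mathbb E_s$ for expectation given the past.

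For adapted symmetric $N\times N$ matrices $A_s$, the process $\operatorname{tr}\exp\sum_{s<t}(A_s-\log\mathbb E_se^{A_s})$ is a supermartingale starting at $N$ [16]. Take $A_s=-X_s$. Since $e^{-X_s}\preceq I-X_s/2$, we have $\log\mathbb E_se^{-X_s}\preceq-\mathbb E_sX_s/2$. Therefore
$$\mathbb E\operatorname{tr}\exp\sum_{s<t}\big(\tfrac12\mathbb E_sX_s-X_s\big)\le N .$$
By Markov's inequality and a union bound over $t$, with probability at least $1-T^{-4}$ all these sums have largest eigenvalue at most $\log(NT^5)\lesssim\ell$. ∎

### B. Proof of Lemma 1

*Step 1: Demand estimates.* Prices depend on the quantile estimates, which use more than the bits. We remove this dependence by a description-length argument, as in [17].

Call the sequence $(\widehat\theta_t)_{t\le T}$ the *schedule*. Each coordinate changes $O(\ell)$ times and has $O(MT)$ possible values. There are thus at most $e^{C\ell^2}$ schedules. For each fixed schedule, run the policy with that schedule in place of the quantile estimates, on the same underlying randomness. The actual run coincides with one of these runs. In each of them, prices depend only on past bits and independent randomization.

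Fix a schedule, and consider an ideal version of its run. The ideal run halts if $|\lambda_{i_t}(p_t)|>M/2$. Otherwise $Y_t$ has conditional mean exactly $\lambda_{i_t}(p_t)/M$. On histories that have not halted, $\Pi_{t,i}$ is the exact posterior of $\lambda_i$.

The functions $(1\pm y/M)\,e^{y^2/(8M^2)}$ are log-concave on $|y|\le M/2$. By (3), $\Pi_{t,i}$ therefore has a log-concave density with respect to a Gaussian measure whose squared Cameron–Martin norm is
$$\|v\|^2+\frac1{4M^2}\sum_{z\in Z_{t,i}}v(z)^2\ \ge\ \frac{\|v\|^2_{Z_{t,i}}}{4M^2}.$$

We use the following consequence of the logarithmic Sobolev inequality [18]. Suppose that a probability measure on $\mathbb R^n$ has a log-concave density with respect to a Gaussian measure. A linear functional with Gaussian standard deviation $\varsigma$ then deviates from its mean by more than $u\varsigma$ with probability at most $2e^{-u^2/2}$.

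Apply this with $u=\ell^2$ to the finite vector consisting of the functional and the values of $\lambda_i$ on $Z_{t,i}$. Except with probability $T^Ce^{-\ell^4/2}$, the following hold until the ideal run halts, for all $t$, $i$ and $p\in\mathcal G$:
$$|(\widehat\lambda_{t,i}-\lambda_i)(p_t)|\le2\ell^5\,\tau(p_t\mid Z_{t,i}), \tag{9}$$
$$\big|\nabla_p[(c_{t,i}-p_i)(\widehat\lambda_{t,i}-\lambda_i)(p)]\big|\le2\sqrt d\,\ell^5\,\sigma_{t,i}(p\mid Z_{t,i}). \tag{10}$$

For $\lambda\in\mathcal W$ and large $T$, the ideal run never halts. By Assumption 1, clipping changes the mean of each bit by $O(e^{-M/C})$. Given such a $\lambda$, the real and ideal records of bits and prices are within $O(Te^{-\ell^3/C})$ in total variation. Now take a union bound over schedules. In the actual run, the probability that $\lambda\in\mathcal W$ and (9) or (10) fails is at most $T^{-3}$.

*Step 2: Accuracy of each level.* Whether a day counts toward level $j$ is decided before its shock is drawn. The selected shocks, extended by independent copies if necessary, are therefore i.i.d.

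Apply Hoeffding's inequality at the points $\theta_i\pm C\sqrt\ell\,2^{-j}$. With probability at least $1-T^{-3}$, the empirical quantile of the selected shocks is within $C\sqrt\ell\,2^{-j}$ of $\theta_i$, for every market and every level at which this bound is below a small constant. At the remaining levels, clipping bounds the error of the estimate by $O(M)\lesssim\ell^42^{-j}$. By (9), each residual is within $2\ell^52^{-j}$ of its shock. Thus
$$|\widehat\theta_{t,i}-\theta_i|\lesssim\ell^52^{-j}, \tag{11}$$
where $j$ is the highest complete level, or $j=0$ if there is none.

*Step 3: A high enough level is complete.* Fix $t,i,p$, and write $Z:=Z_{t,i}$ and $\sigma:=\sigma_{t,i}(p\mid Z)$. We claim that $Z$ has a sublist $z_1,\dots,z_N$, possibly empty, with two properties:

* $\sigma^2\gtrsim1/(1+N)$.
* On the sublist, every $v$ with $\|v\|\le1$ is within $O(N^{-1/2})$ of a polynomial from a fixed space of dimension $O(\ell^d)$.

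In the analytic case, take all of $Z$ and use (2) and Lemma 2(a).

In the Matérn case, define $h$ by $h^{\beta-1}=C_1\sigma$, with $C_1$ a large constant. If $h>1$, take $N=0$. Otherwise let $n$ count the entries of $Z$ in $Q(p,h)$. Testing with $\psi_{p,h}$ gives $\sigma^2\gtrsim C_1^2\sigma^2/(1+nh^{2\beta})$. For large $C_1$, this forces $n\ge h^{-2\beta}$. Take the first $N=\lceil h^{-2\beta}\rceil$ of these entries and use Lemma 2(a). This proves the claim.

Suppose $N\ge1$. On the space of restrictions of these polynomials to the sublist, consider the positive definite forms
$$G_n(P):=\frac1N\sum_{l\le N}P(z_l)^2+\sum_{l\le n}P(z_l)^2,\qquad 0\le n\le N .$$
Put $e_n:=\max_{P\neq0}P(z_n)^2/G_n(P)$. As in [19], $e_n=1-\det G_{n-1}/\det G_n$. Since $G_N=(N+1)G_0$,
$$\sum_ne_n\le\log\frac{\det G_N}{\det G_0}\lesssim\ell^{d+1}.$$

Let $\tau_n$ be the value of $\tau$ on the day $z_n$ was posted. A function attaining $\tau_n$ has an approximating polynomial with $G_n(P)\lesssim1$. Hence $\tau_n^2\lesssim e_n+1/N$, and so $\sum_n\tau_n^2\le\Gamma:=C\ell^{d+1}$.

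At least $N/2$ of these days have $\tau_n^2\le2\Gamma/N$. Every level $j'$ with $4^{j'}\le N/(2\Gamma)$ is therefore complete. It follows that $4^{-j}\lesssim\Gamma/(1+N)\lesssim\Gamma\sigma^2$, which also holds when $N=0$.

Together with (10) and (11), this bounds the left side of (4) by $C\ell^{5+(d+1)/2}\,\widehat\sigma_t(p)$. For large $T$, that is at most $\Lambda\widehat\sigma_t(p)$. ∎

### C. Proof of Theorem 1

Let $\mu_s$ be the conditional law of $p_s$ given the past. Apply Lemma 3 to each market, with laws $\mu_s/d$. Let $\mathcal E$ be the event that all $d$ conclusions and (4) hold. Then $\mathbb P(\lambda\in\mathcal W,\ \mathcal E^c)\le3T^{-3}$.

By (2), we always have $\omega_s\gtrsim T^{-1/2}$. Consequently,
$$\int|y-\widehat p_s|^2d\mu_s(y)\le\mathbb E_\xi\min\{\omega_s^2|\xi|^2,d\}\lesssim\ell\,\omega_s^2. \tag{12}$$
In Steps 1–5, assume that $\lambda\in\mathcal W$ and that $\mathcal E$ holds.

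*Step 1: The perturbation scale.* By (1) and (4), $|\widehat p_t-x_t|\lesssim\omega_t$. This is trivial when $\omega_t=1$.

Next, evaluate the criterion defining $\widehat p_t$ at the grid point nearest $x_t$. By (4), Lipschitz continuity and (2), we obtain $\omega_t\lesssim\Lambda\widehat\sigma_t(x_t)$.

By (5) and the first of these bounds, $\mu_s$ dominates a constant multiple of the measure on $\mathcal P$ with density
$$\frac{\omega_s^2}{(\omega_s+|y-x_s|)^{d+2}}. \tag{13}$$

*Step 2: A witness for each day.* Choose a market $i$ and a function $v_t$ with $\|v_t\|_{Z_{t,i}}\le1$ that attain $\widehat\sigma_t(x_t)$. By (2), Lemma 2(b) applies to $v_t$ at $x_t$. Let $h_t,a_t,w_t$ be its output. Since $w_t=v_t$ near $x_t$,
$$\omega_t\lesssim_{\log}a_t/h_t\lesssim h_t. \tag{14}$$
Lemma 3 gives $\sum_{s<t}\int v_t^2\,d\mu_s\lesssim\ell$. Restrict the integrals to $Q(x_t,h_t)$ and use (13) to obtain
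$$\sum_{s\le t}\frac{\omega_s^2\,a_t^2\,h_t^d}{(\omega_s+h_t+|x_s-x_t|)^{d+2}}\lesssim\ell. \tag{15}$$
The term $s=t$ may be included because it is at most $a_t^2\lesssim1$.

*Step 3: The witnesses overlap little.* Fix $y\in\mathcal P$. Divide the days with $y\in Q(x_t,h_t)$ into $O(\ell)$ groups according to $(h_t,\lfloor\log_2a_t\rfloor)$. On all other days, $\nabla w_t(y)=0$.

Let $t$ be the last day of a group. Every day $s$ in the group has $|x_s-x_t|\lesssim h_t$, and also $\omega_s\lesssim_{\log}h_t$ by (14). By (15), the sum of $\omega_s^2a_t^2/h_t^2$ over the group is $\lesssim_{\log}1$. Throughout the group, $|\nabla w_s(y)|\lesssim_{\log}a_t/h_t$. Summing over groups gives
$$\sup_{y\in\mathcal P}\sum_{t=1}^T\omega_t^2|\nabla w_t(y)|^2\lesssim_{\log}1. \tag{16}$$

*Step 4: Earlier oracle prices would not have revealed a witness.* We show that
$$\sum_{s<t}w_t(x_s)^2\lesssim_{\log}1. \tag{17}$$

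First fix a point $y$ and a dyadic $u$, and let $S:=\{s:u<\omega_s\le2u,\ x_s\in Q(y,u)\}$. If $S$ is nonempty, let $t'$ be its last day. By (14), $u\lesssim_{\log}a_{t'}/h_{t'}\lesssim h_{t'}$. Applying (15) at $t'$ gives $|S|\,u^2a_{t'}^2/h_{t'}^2\lesssim_{\log}1$. Therefore
$$|S|\lesssim_{\log}u^{-4}. \tag{18}$$

Only days with $x_s\in Q(x_t,h_t)$ contribute to (17). Sum (18) over dyadic $u\ge h_t$, with $y=x_t$. The number of contributing days with $\omega_s>h_t$ is then $\lesssim_{\log}h_t^{-4}$. Each contributes $\lesssim_{\log}a_t^2\lesssim h_t^4$, so their total is $\lesssim_{\log}1$.

For a contributing day with $\omega_s\le h_t$, Lemma 2(b), (12) and Step 1 give
$$w_t(x_s)^2\le2\int w_t^2\,d\mu_s+2\sup_{\mathcal P}|\nabla w_t|^2\int|y-x_s|^2d\mu_s(y)\ \lesssim_{\log}\ \int v_t^2\,d\mu_s+\frac{a_t^2\omega_s^2}{h_t^2}.$$
The first terms sum to $O(\ell)$ by Lemma 3, and the second terms do so by (15). This proves (17).

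*Step 5: Comparison with the planner.* Fix any $z_1,\dots,z_T\in\mathcal P$, write $z_{<t}:=(z_1,\dots,z_{t-1})$, and put
$$J_t:=\sum_{s=1}^T\big(w_t(z_s)-w_t(x_s)\big)^2 .$$
If $J_t\le1$, then (17) gives $\|w_t\|_{z_{<t}}\lesssim_{\log}1$. Testing with $w_t$ then shows that $\widehat\sigma_t(x_t)\lesssim_{\log}\sigma_t(x_t\mid z_{<t})$. If $J_t>1$, then $\omega_t^2\le\omega_t^2J_t$. In both cases,
$$\omega_t^2\lesssim_{\log}\sigma_t(x_t\mid z_{<t})^2+\omega_t^2J_t .$$
By Cauchy–Schwarz along the segment from $x_s$ to $z_s$, followed by (16),
$$\sum_t\omega_t^2J_t\le\sum_s|z_s-x_s|^2\int_0^1\sum_t\omega_t^2\big|\nabla w_t\big(x_s+u(z_s-x_s)\big)\big|^2du\ \lesssim_{\log}\ \sum_s|z_s-x_s|^2 .$$
Sum over $t$ and take the infimum over $z_1,\dots,z_T$. This gives
$$\sum_{t=1}^T\omega_t^2\lesssim_{\log}V_T(\lambda). \tag{19}$$

*Step 6: Regret.* By Markov's inequality, the set of $\lambda\in\mathcal W$ with $\mathbb P(\mathcal E^c\mid\lambda)>1/T$ has prior probability at most $3T^{-2}\le1/T$. For every other $\lambda\in\mathcal W$, combining (1), (12), Step 1 and (19) gives
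$$\Delta^{\pi^\star}(T;\lambda)\lesssim\mathbb E\Big[\sum_t\big(\ell\,\omega_t^2+|\widehat p_t-x_t|^2\big)\,\Big|\,\lambda\Big]\lesssim_{\log}V_T(\lambda)+T\,\mathbb P(\mathcal E^c\mid\lambda)\lesssim V_T(\lambda).$$
∎

### D. Proof of Theorem 2

Let $p_t$ now denote the prices of $\pi$. Draw $\lambda$ from $\Pi$, without conditioning on $\mathcal W$. Let $\mathcal F_t$ contain the history up to and including the choice of $p_t$. The quantity $u_t:=\sigma_t(p_t\mid p_{<t})$ is $\mathcal F_t$-measurable.

*Step 1: Marginal revenue is rarely much smaller than $u_t$.* We claim that for every $\eta>0$,
$$\mathbb P\big(|\nabla r_t(p_t)|\le\eta u_t\mid\mathcal F_t\big)\lesssim\eta. \tag{20}$$

Fix the history. The posterior of $\lambda$ is the prior reweighted by $\prod_{s<t}\varphi(D_s-\lambda(p_s))$. Choose $i$ and $v$ attaining $u_t$, with $\|v\|_{p_{<t}}=1$. Under the prior, $f_i=av+f^\perp$, where $a\sim N(0,\|v\|^{-2})$ is independent of $f^\perp$.

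Condition also on $f^\perp$ and on the other coordinates of $\lambda$. The posterior density of $a$ then has the form
$$\rho(a)\propto e^{-a^2\|v\|^2/2}\prod_{s<t}\varphi\big(b_s-a\,v(p_s)\mathbf e_i\big),$$
where the $b_s$ are fixed vectors and $\mathbf e_i$ is the $i$th unit vector.

By Assumption 2, $\log\rho(a)+L'a^2/2$ is convex for $L':=\max\{1,L\}$. For each $a$ there is therefore a number $g$ such that
$$\rho(a+y)\ge\rho(a)\,e^{gy-L'y^2/2}\qquad\text{for all }y\in\mathbb R .$$
Integrating over $y$ gives $\rho(a)\le\sqrt{L'/(2\pi)}$. The vector $\nabla r_t(p_t)$ is an affine function of $a$ whose slope has length $u_t$. The event in (20) thus confines $a$ to an interval of length at most $2\eta$, which proves (20).

*Step 2: Summation.* Call day $t$ *lucky* if $|\nabla r_t(p_t)|\le\eta u_t$. Put $S_t:=\sum_{s\le t}u_s^2$. Let $\mathcal B$ be the event that lucky days contribute at least half of $S_T$. For each integer $j$, (20) gives
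$$\mathbb E\sum_tu_t^2\,\mathbf 1\{S_t\le2^j\}\,\mathbf 1\{t\text{ is lucky}\}\lesssim\eta\,2^j .$$
On $\mathcal B\cap\{2^{j-1}<S_T\le2^j\}$ the sum is at least $2^{j-2}$, so this event has probability $O(\eta)$. By (2), $1\lesssim S_T\lesssim T$. Only $O(\ell)$ values of $j$ can occur, and hence $\mathbb P(\mathcal B)\le C\ell\eta$ for some $C\ge1$.

Choose $\eta:=\delta/(2C\ell)$. Outside a set of prior probability at most $\delta$, we have $\mathbb P(\mathcal B\mid\lambda)\le1/2$.

*Step 3: Regret.* Off $\mathcal B$, we have $S_T\le2\eta^{-2}\sum_t|\nabla r_t(p_t)|^2$. For $\lambda\in\mathcal W$, take $z_t=p_t$ in (6). The Lipschitz continuity of $\sigma_t$ and (1) give, off $\mathcal B$,
$$V_T(\lambda)\lesssim\sum_t|p_t-x_t|^2+S_T\lesssim\eta^{-2}\sum_t\big(r_t(x_t)-r_t(p_t)\big).$$
The last sum is always nonnegative. Taking its expectation given $\lambda$ yields $\Delta^\pi(T;\lambda)\gtrsim\eta^2V_T(\lambda)$ whenever $\mathbb P(\mathcal B\mid\lambda)\le1/2$. ∎

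### E. Proof of Theorem 3

The first-order condition reads $c_t=\Phi(x_t)$, where
$$\Phi(p):=p+\big(D\lambda(p)^\top\big)^{-1}\big(\lambda(p)+\theta\big)$$
and $D\lambda$ is the Jacobian. For $\lambda=\bar\lambda$, this is an affine map with invertible derivative $A^{-\top}(A+A^\top)$. For $\mathcal N$ small enough, $\Phi$ is therefore uniformly bi-Lipschitz on $\mathcal P$, with a uniformly invertible derivative. Almost surely, it has Hölder smoothness $\beta-1-\epsilon$ for every small $\epsilon>0$.

*Upper bounds in parts 1, 3 and 4.* Suppose that the $x_t$ lie in $n$ dyadic cubes of side $h$. In each cube, place a scaled copy of a fixed finite set that determines polynomials of degree below $\lceil\nu\rceil$. On the days when $x_t$ lies in a given cube, let $z_t$ cycle through this set until $\lceil h^{-2\beta}\rceil$ cycles are complete. Afterwards, set $z_t=x_t$.

After $j\ge1$ cycles, Lemma 2(a) gives $\sigma_t^2\lesssim h^{-2}/j+h^{2\beta-2}$ on the cube. Each departure from $x_t$ costs $O(h^2)$. Therefore
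$$V_T\lesssim\ell\,n\,h^{2-2\beta}+Th^{2\beta-2}.$$
We have $n\lesssim h^{-k}$, taking $k=0$ in part 3 and $k=d$ in part 4. Choose
$$h\asymp T^{-1/(4\beta+k-4)}. \tag{21}$$
This gives $V_T\lesssim_{\log}T^{\gamma_k}$.

*Lower bounds in parts 1, 3 and 4.* Keep the choice (21). In part 4, let $c_t$ cycle through a lattice in $\mathcal C$ whose spacing is a large constant times $h$. In all three parts, every cube $Q(y,h)$ contains $x_t$ for at most $O(Th^k)=O(h^{4-4\beta})$ days. In part 1, this holds with probability tending to one, by Chernoff's bound.

We construct functions $w_t$ supported in $Q(x_t,h)$ such that
$$\|w_t\|\lesssim1,\quad w_t(x_t)=0,\quad\|\nabla w_t\|_\infty\asymp|\nabla w_t(x_t)|\asymp h^{\beta-1},\quad\max_s|w_t(x_s)|\lesssim h^{2\beta-2-\epsilon}.$$

In parts 3 and 4, take $w_t=\psi_{x_t,h}$ and $\epsilon=0$. For large $T$, this function vanishes at every $x_s$.

In part 1, let $\mathbf n$ be a unit normal to the cube of wholesale prices, and let $c_0$ be a point of that cube. The function $G:=\mathbf n\cdot(\Phi-c_0)$ vanishes at every $x_s$ and has $|\nabla G|\asymp1$. Its Taylor polynomial $P_t$ at $x_t$, of degree $\lfloor\beta-1-\epsilon\rfloor\ge1$, is within $O(h^{\beta-1-\epsilon})$ of $G$ on $Q(x_t,h)\cap\mathcal P$. Take
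$$w_t:=h^{\beta-1}\chi((\cdot-x_t)/h)\,P_t .$$
Its norm is bounded by (7). In this part the constants may depend on $\lambda$ and $\epsilon$.

In all cases, $\sum_sw_t(x_s)^2\lesssim h^{-2\epsilon}$. Fix $z_1,\dots,z_T$ and define $J_t$ as in Appendix C. Since $\sup_y\sum_t|\nabla w_t(y)|^2\lesssim h^{2-2\beta}$, we have
$$\sum_tJ_t\lesssim h^{2-2\beta}\sum_s|z_s-x_s|^2 .$$
If at least half of the days have $J_t>1$, then $\sum_s|z_s-x_s|^2\gtrsim Th^{2\beta-2}$. Otherwise, at least half have $\sigma_t(x_t\mid z_{<t})^2\gtrsim h^{2\beta-2+2\epsilon}$. Thus $V_T\gtrsim T^{\gamma_k}h^{2\epsilon}$. In part 1, $\epsilon>0$ is arbitrarily small.

*Part 2.* Let $h:=T^{-1/(2\beta+d)}$. Given $\lambda$, the $x_t$ are i.i.d., with a density comparable to one on their support. The support meets each $Q(x_t,h)$ in a set of volume $\gtrsim h^d$.

For the upper bound, take $z_t=x_t$. On the event of Lemma 3, every $v$ with $\|v\|_{x_{<t}}\le1$ has mean square $O(\ell/(th^d))$ on that set. The Remez inequality [20] implies that a polynomial of fixed degree is bounded on a cube by a constant times its root mean square on any subset occupying a fixed fraction of the cube. With Lemma 2(a), this gives
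$$\sigma_t(x_t\mid x_{<t})^2\lesssim h^{2\beta-2}+\frac{\ell}{t\,h^{d+2}} .$$
Summing over $t$ yields $V_T\lesssim_{\log}T^{(d+2)/(2\beta+d)}$.

For the lower bound, note that with probability tending to one, every $Q(y,h)$ contains $x_t$ for $O(Th^d)$ days. For any $z_1,\dots,z_T$, there are then $O(T^2h^d)$ pairs $(s,t)$ with $z_s\in Q(x_t,h)$. On at least half of the days, $Q(x_t,h)$ therefore contains $O(Th^d)=O(h^{-2\beta})$ of the $z_s$. On those days, testing with $\psi_{x_t,h}$ gives $\sigma_t(x_t\mid z_{<t})\gtrsim h^{\beta-1}$. Hence $V_T\gtrsim Th^{2\beta-2}=T^{(d+2)/(2\beta+d)}$. ∎
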